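# Caching With Time-Varying Popularity Profiles: A Short Proof of the PAC Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random caching at small base stations is considered when the popularity profile is unknown, non-stationary and statistically dependent across time. Bharath, Nagananda, Gündüz and Poor stated a probably approximately correct (PAC) bound on the excess offloading loss of a policy fitted to past requests. A short proof of this bound is given, with all of its constants. Log-convexity of the cache-miss probability reduces the problem to estimating a distribution on $N$ points, which is done with Hoeffding's inequality. The proof uses neither McDiarmid's inequality nor symmetrization, and it shows that the Rademacher complexity term can be deleted from the bound.

## I. Introduction

Small base stations (sBSs) relieve the backhaul of a cellular network by storing files that nearby users are likely to request. The request probabilities must be learned from data, and they may have changed by the time the cache is used. The resulting loss is analyzed for a fixed popularity profile in [2]. Non-stationary and dependent requests are treated in [1], whose main result, Theorem 4, bounds the loss by a Rademacher complexity, a discrepancy between past and future profiles, and a confidence term.

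The argument in [1] follows the learning theory for mixing processes of [3], and we know of no later proof. It bounds the excess loss by a supremum over caching policies, couples the requests to independent blocks, applies McDiarmid's inequality to the supremum, and symmetrizes its expectation. The first of these steps costs a factor of two, which does not appear in the stated bound (see Remark 3). A proof of the theorem as stated must avoid this factor.

In this paper, the optimization is separated from the randomness. This gives three results: (1) the excess loss is at most a weighted $\ell_1$ distance between the estimated and true profiles, with constant one; (2) the estimate is close to its conditional mean in $\ell_1$; and (3) by the triangle inequality, [1, Theorem 4] holds, even without its Rademacher term. The only outside result used is Hoeffding's inequality [4].

The ideas behind (2) are classical. The comparison of alternate blocks with independent ones is that of Eberlein [5] and Yu [6], and is also used in [1] and [3]. The union bound over subsets of the alphabet is the usual route to $\ell_1$ deviation bounds, as in [7]. Step (1) rests on a first-order optimality condition. Brock and Nagler [8] also use such conditions to control drift, under a strong convexity-type assumption, but we have not seen the inequality in (1) elsewhere.

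Sections II and III recall the model and the problem. Section IV states the results, and Section V concludes. All proofs are in the appendices.

## II. System Model

The model is that of [1]. Users and sBSs form independent Poisson point processes of densities $\lambda_u$ and $\lambda_s$. The library has $N$ files of $B$ bits each. An sBS stores at most $M\ge1$ files and serves users within distance $\gamma$. A base station (BS) observes the requests of the $n_u$ users within distance $R$ of it, so $n_u$ is Poisson with mean $\mu\triangleq\lambda_u\pi R^2$.

### A. User Request Model

Time is slotted, and $\mathcal R_{1,t}$ is the finite set of instants at which requests arrive during the first $t$ slots. A request at instant $s$ is for the file $X(s)\in\{1,\dots,N\}$, and $p_{i,s}\triangleq\Pr\{X(s)=i\}$. As in [1], the request instants are independent of the process $X$, which may be non-stationary and dependent across time.

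**Assumption 1:** There are constants $0<\alpha_{\min}\le\alpha_{\max}$ such that, given $n_u=n\ge1$, the number of requests in any $a$ consecutive slots lies in $[\alpha_{\min}na,\ \alpha_{\max}na]$ with probability at least $\zeta_{a,n}$.

The value $\alpha_{\min}=0$ is excluded only because it makes the bound infinite. The estimate $\hat p$ formed by the BS, and its mean $\bar p$ given the request instants, are

$$
\hat p_i\triangleq\frac1{r}\sum_{s\in\mathcal R_{1,t}}\mathbf 1\{X(s)=i\},\qquad
\bar p_i\triangleq\frac1{r}\sum_{s\in\mathcal R_{1,t}}p_{i,s},\qquad r\triangleq|\mathcal R_{1,t}|. \tag{1}
$$

Averages over empty sets may be defined arbitrarily, since such outcomes are counted as failures below.

## III. Problem Statement

A caching policy is a point $\Pi=(\pi_1,\dots,\pi_N)$ of the probability simplex $\mathcal P_\pi$. Each sBS fills its cache with $M$ independent draws from $\Pi$. A file held by no sBS in range is sent by the BS at rate $R_0$, which takes time $L\triangleq B/R_0$. The *offloading loss* under a popularity profile $p$ is

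$$
\mathcal T(\Pi,p)\triangleq\sum_{i=1}^N p_i\,g(\pi_i),\qquad g(x)\triangleq L\exp\{-c\,[1-(1-x)^M]\}. \tag{2}
$$

The constant $c$ is $\lambda_s\pi\gamma^2$ in [2] and $\lambda_u\pi\gamma^2$ in [1]. Any $c\ge0$ will do here, because we use only that $0<g\le g(0)=L$ and that $\log g$ is convex on $[0,1]$.

Let $\hat\Pi$ be any minimizer of $\mathcal T(\cdot,\hat p)$, and let $p^{(t+T)}=(p_{i,t+T})_i$ be the true profile $T$ slots later. The task is to bound the difference between

$$
\hat{\mathcal T}^*(t+T)\triangleq\mathcal T(\hat\Pi,p^{(t+T)})
\qquad\text{and}\qquad
\mathcal T^*(t+T)\triangleq\min_{\Pi\in\mathcal P_\pi}\mathcal T(\Pi,p^{(t+T)}).
$$

## IV. Main Results

We begin with the cost of optimizing for the wrong profile. For $v\in\mathbb R^N$, let

$$
\|v\|_g\triangleq\sup_{\Pi\in\mathcal P_\pi}\sum_{i=1}^N g(\pi_i)\,|v_i| .
$$

This is a norm, it is nondecreasing in each $|v_i|$, and $\|v\|_g\le L\|v\|_1$.

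**Theorem 1:** *Let $p$ and $q$ be probability vectors, and let $\hat\Pi$ minimize $\mathcal T(\cdot,q)$ over $\mathcal P_\pi$. Then, for every $\Pi\in\mathcal P_\pi$,*

$$
\mathcal T(\hat\Pi,p)-\mathcal T(\Pi,p)\le\|p-q\|_g .
$$

*Proof:* Given in Appendix A.

We turn to the estimation error. The total variation distance between two laws is $\|P-Q\|_{\rm TV}\triangleq\sup_A|P(A)-Q(A)|$. Consider the restrictions of $X$ to the slots up to $\tau$ and to the slots from $\tau+a$ on. The mixing coefficient $\beta(a)$ is the supremum over $\tau$ of the distance between their joint law and the product of their laws.

Divide the first $t$ slots into $2m$ consecutive blocks of lengths $a_1,\dots,a_{2m}\ge1$. Let $a_{\min}$ and $a_{\max}$ be the smallest and largest lengths, and put

$$
\kappa\triangleq\frac{\alpha_{\max}a_{\max}}{\alpha_{\min}a_{\min}},\qquad
\zeta\triangleq e^{-\mu}+e^{-\mu}\sum_{n=1}^\infty\frac{\mu^n}{n!}\sum_{k=1}^{2m}(1-\zeta_{a_k,n})+\sum_{k=2}^{2m-1}\beta(a_k). \tag{3}
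$$

**Theorem 2:** *Let $\epsilon>0$. With probability at least*

$$
1-\zeta-2(2^N-2)\exp\Big\{-\frac{m\epsilon^2}{2\kappa^2}\Big\},
$$

*every block contains a request and $\|\hat p-\bar p\|_1<\epsilon$.*

*Proof:* Given in Appendix B.

The bound of [1] involves two further quantities.

**Definition 1 (Discrepancy and Rademacher complexity):** Let $\mathbb T_e$ and $\mathbb T_o$ be the sets of request instants in the even and odd blocks. For $h\in\{e,o\}$, the discrepancy is

$$
\Delta^{(h)}_{t,T}\triangleq\|d^{(h)}\|_g,\qquad d_i^{(h)}\triangleq\frac1{|\mathbb T_h|}\sum_{s\in\mathbb T_h}|p_{i,s}-p_{i,t+T}|,
$$

and the Rademacher complexity is

$$
\mathcal R_h^{(t)}\triangleq\mathbb E\,\Big\|\Big(\frac1{|\mathbb T_h|}\sum_{s\in\mathbb T_h}\sigma_{i,s}\mathbf 1\{\tilde X(s)=i\}\Big)_{i}\Big\|_g .
$$

Here the $\sigma_{i,s}$ are independent uniform signs, and $\tilde X$ has independent blocks, each with the same law as the corresponding block of $X$. We need only the fact that $\mathcal R_h^{(t)}\ge0$.

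The next result is [1, Theorem 4]. It is stated there with $m=\lceil t/a_{\max}\rceil$, whereas any division into $2m$ blocks is allowed here.

**Theorem 3:** *Let $0<\delta\le1$ satisfy $\delta'\triangleq\delta/2-\zeta>0$. With probability at least $1-\delta$,*

$$
\begin{aligned}
\hat{\mathcal T}^*(t+T)<\mathcal T^*(t+T)&+2\max\{\mathcal R_e^{(t)},\mathcal R_o^{(t)}\}+\max\{\Delta^{(e)}_{t,T},\Delta^{(o)}_{t,T}\}\\
&+\frac{N\alpha_{\max}Ba_{\max}}{R_0\,a_{\min}\alpha_{\min}}\sqrt{\frac{a_{\max}\log(2/\delta')}{t}} .
\end{aligned} \tag{4}
$$

*The same is true with the Rademacher term deleted.*

*Proof:* Given in Appendix C.

**Remarks:**

1. The dependence on $N$ can be improved from $N$ to $\sqrt N$ at no extra cost. Theorems 1 and 2 show that, for $\zeta<\delta\le1$, with probability at least $1-\delta$,
$$
\hat{\mathcal T}^*(t+T)-\mathcal T^*(t+T)<\|p^{(t+T)}-\bar p\|_g+2L\kappa\sqrt{\frac{a_{\max}}{t}\log\frac{2^{N+1}}{\delta-\zeta}} .
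$$

2. The arrival process enters only through $\alpha_{\min}$, $\alpha_{\max}$ and $\zeta_{a,n}$. Bernoulli and Poisson arrivals are therefore covered by inserting a tail bound for the number of requests into (3).

3. Let $\mathcal A\triangleq\sup_\Pi|\mathcal T(\Pi,p)-\mathcal T(\Pi,q)|$. Appendix A of [1] arrives at the standard bound $2\mathcal A$ on the excess loss, while the rest of that argument uses $\mathcal A$. The excess loss can exceed $\mathcal A$, which is why we use Theorem 1 instead.

   For an example, take $M=1$, $N=2n+1$ and $c=2n\log2$. Let $q$ be uniform on the first $2n$ files. Let $p$ give mass $1/(2n)$ to each of the first $n$ files and $1/2$ to the last. Then $\mathcal A\le L/2$, the optimal policy for $q$ is $\hat\Pi=q$, and $\mathcal T(\hat\Pi,p)=3L/4$. The policy that gives $n^{-1/2}$ to the last file and shares the rest equally among the first $n$ has loss tending to $L/8$. Its advantage over $\hat\Pi$ thus tends to $5L/8>L/2$.

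## V. Concluding Remarks

The PAC bound of [1] has been derived from one deterministic inequality and one union bound. Because the library is finite, a single event on which the estimate is accurate serves all caching policies at once, and no complexity measure for the policies is needed. Log-convexity of the miss probability supplies the constant one in front of the discrepancy. The proof applies unchanged to any other continuous, positive, nonincreasing and log-convex function $g$.

## Appendix A: Proof of Theorem 1

Write $x_i=g(\hat\pi_i)$ and $y_i=g(\pi_i)$, so that the quantity to be bounded is $D\triangleq\sum_ip_i(x_i-y_i)$. For $\theta\in[0,1]$, optimality of $\hat\Pi$ and log-convexity of $g$ give

$$
\sum_i q_ix_i\le\sum_i q_i\,g\big((1-\theta)\hat\pi_i+\theta\pi_i\big)\le\sum_i q_ix_i\,(y_i/x_i)^\theta .
$$

The two ends agree at $\theta=0$, so the right-hand side has a nonnegative derivative there. Hence, for every policy $\Pi$,

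$$
\sum_i q_i\,x_i\log(x_i/y_i)\le0. \tag{5}
$$

For $N=1$ we have $D=0$, which leaves two cases.

*Case $N\ge3$.* Let $z_i\triangleq\min\{L,\ x_i\log(x_i/y_i)\}$. Since $u\log u\ge\max\{u-1,\,-1/e\}$ for $u>0$, and $0<x_i,y_i\le L$, we have

$$
x_i-y_i\le z_i\qquad\text{and}\qquad -L/e\le z_i\le L .
$$

Also, $\sum_iq_iz_i\le0$ by (5). The positive and negative parts of $p-q$ each have total mass $d\triangleq\frac12\|p-q\|_1$, so

$$
D\le\sum_i(p_i-q_i)z_i\le(1+1/e)Ld .
$$

As $N\ge3$, two of the numbers $p_i-q_i$ are both nonnegative or both nonpositive. One of these two satisfies $|p_k-q_k|\le d/2$. The policy with $\pi_k=1$ has $g(\pi_i)=L$ for all $i\ne k$, and therefore

$$
\|p-q\|_g\ge L(2d-d/2)=\tfrac32Ld\ge D .
$$

*Case $N=2$.* Label the files so that $p_1\ge q_1$. Then $p=(1-\theta)q+\theta(1,0)$ for some $\theta\in[0,1]$, and $\|p-q\|_g=\theta q_2G$, where $G\triangleq\|(1,1)\|_g$. Optimality of $\hat\Pi$ for $q$ gives $D\le\theta(x_1-y_1)$. It remains to show that $x_1\le y_1+q_2G$.

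- If $x_1\le x_2$, then $x_1\le q_1x_1+q_2x_2\le q_1y_1+q_2y_2\le y_1+q_2G$.
- If $x_1>x_2$, then (5) for the policy $(\hat\pi_2,\hat\pi_1)$ reads $(q_1x_1-q_2x_2)\log(x_1/x_2)\le0$. Thus $q_1x_1\le q_2x_2$, and $x_1=q_1x_1+q_2x_1\le q_2(x_1+x_2)\le q_2G$. ∎

## Appendix B: Proof of Theorem 2

We use Hoeffding's inequality [4, Theorem 2] in the following form. A sum of $m$ independent zero-mean variables, each confined to an interval of length $b$, is at least $x>0$ with probability at most $\exp\{-2x^2/(mb^2)\}$.

Let $r_k$ be the number of requests in block $k$, and let

$$
\mathcal E\triangleq\{0<\max_k r_k\le\kappa\min_k r_k\}.
$$

This event occurs whenever $n_u\ge1$ and $\alpha_{\min}n_ua_k\le r_k\le\alpha_{\max}n_ua_k$ for all $k$. By Assumption 1, $\Pr\{\mathcal E^c\}$ is at most the sum of the first two terms of $\zeta$ in (3).

Now condition on request instants for which $\mathcal E$ holds. By independence, this does not change the law of $X$. For $S\subseteq\{1,\dots,N\}$, put

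$$
Z_k(S)\triangleq\frac1r\sum_{s\in\mathcal R_{1,t}\text{ in block }k}\big(\mathbf 1\{X(s)\in S\}-\Pr\{X(s)\in S\}\big).
$$

Each $Z_k(S)$ has mean zero and lies in an interval of length $r_k/r\le\kappa/(2m)$. Moreover,

$$
\|\hat p-\bar p\|_1=2\max_S\sum_{i\in S}(\hat p_i-\bar p_i)=2\max_S\sum_{k=1}^{2m}Z_k(S).
$$

Let $F_e$ be the event that $\sum_{k\text{ even}}Z_k(S)\ge\epsilon/4$ for some nonempty proper subset $S$, and define $F_o$ likewise with odd $k$. Then $\|\hat p-\bar p\|_1\ge\epsilon$ implies $F_e\cup F_o$. If the blocks were independent, Hoeffding's inequality and a union bound over $S$ would bound the probability of each of $F_e$ and $F_o$ by

$$
\eta\triangleq(2^N-2)\exp\{-m\epsilon^2/(2\kappa^2)\}.
$$

To account for the dependence, let $Y_k$ list the files requested in block $k$. By the definition of $\beta$, the joint law of $(\dots,Y_{k-3},Y_{k-1})$ and $Y_{k+1}$ is within $\beta(a_k)$ of the product of their laws. Taking a product with a common law preserves total variation distance. We may therefore split off the blocks of one parity one at a time, starting from the last, and add the errors. This uses $k=3,5,\dots,2m-1$ for the even blocks and $k=2,4,\dots,2m-2$ for the odd blocks. Hence

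$$
\Pr\{F_e\}+\Pr\{F_o\}\le2\eta+\sum_{k=2}^{2m-1}\beta(a_k). \tag{6}
$$

Averaging over the request instants and adding $\Pr\{\mathcal E^c\}$ completes the proof. ∎

*A note on the definition of $\beta$.* Theorem 3 also holds if $\beta$ is read as the mixing coefficient of the observed, time-stamped requests rather than of $X$. Let $P$ be the joint law of these observations before block $k$ and in block $k+1$, and let $P'$ be the product of the two marginals. Let $P''$ draw the two sets of instants jointly, as $P$ does, and then attach files to the two sets independently, as $P'$ does. Since $P'$ and $P''$ differ only in the law of the instants,

$$
\|P'-P''\|_{\rm TV}\le\|P'-P\|_{\rm TV}\le\beta(a_k).
$$

The error of the $k$th splitting in (6), averaged over the instants, is then at most $\|P-P''\|_{\rm TV}\le2\beta(a_k)$. So Theorem 2 holds with $2\zeta$ in place of $\zeta$, which is all that Appendix C needs.

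## Appendix C: Proof of Theorem 3

Put $u\triangleq\delta'/2\le1/4$, and apply Theorem 2 with

$$
\epsilon\triangleq N\kappa\sqrt{a_{\max}\log(1/u)/t},
$$

so that $L\epsilon$ is the last term of (4). Since $t\le2ma_{\max}$, the failure probability is at most $\zeta+2(2^N-2)u^{N^2/4}$. The second summand vanishes for $N=1$. For $N\ge2$,

$$
2(2^N-2)\,u^{N^2/4}\le4u\,(2^{N-1}-1)\,2^{\,2-N^2/2}\le4u=2\delta' .
$$

The second inequality is an equality for $N=2$, and follows from $N-1\le N^2/2-2$ for $N\ge3$. The failure probability is thus at most $2\zeta+2\delta'=\delta$.

Outside the failure event, Theorem 1 and the triangle inequality give

$$
\hat{\mathcal T}^*(t+T)-\mathcal T^*(t+T)\le\|p^{(t+T)}-\hat p\|_g<\|p^{(t+T)}-\bar p\|_g+L\epsilon .
$$

Finally, with $w\triangleq|\mathbb T_e|/r$, equation (1) gives $|p_{i,t+T}-\bar p_i|\le w\,d_i^{(e)}+(1-w)\,d_i^{(o)}$ for every $i$. Hence

$$
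\|p^{(t+T)}-\bar p\|_g\le w\,\Delta^{(e)}_{t,T}+(1-w)\,\Delta^{(o)}_{t,T}\le\max\{\Delta^{(e)}_{t,T},\Delta^{(o)}_{t,T}\}.
$$

This proves (4) without the Rademacher term. That term is nonnegative, so (4) follows. ∎

## References

[1] B. N. Bharath, K. G. Nagananda, D. Gündüz, and H. V. Poor, "Caching with time-varying popularity profiles: A learning-theoretic perspective," arXiv:1805.06571, 2018.

[2] B. N. Bharath, K. G. Nagananda, and H. V. Poor, "A learning-based approach to caching in heterogenous small cell networks," arXiv:1508.03517, 2015.

[3] V. Kuznetsov and M. Mohri, "Generalization bounds for non-stationary mixing processes," *Machine Learning*, vol. 106, pp. 93–117, 2017. Conference version in *Proc. ALT*, 2014.

[4] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[5] E. Eberlein, "Weak convergence of partial sums of absolutely regular sequences," *Statist. Probab. Lett.*, vol. 2, pp. 291–293, 1984.

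[6] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, pp. 94–116, 1994.

[7] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Inequalities for the $L_1$ deviation of the empirical distribution," Hewlett-Packard Laboratories, Tech. Rep. HPL-2003-97, 2003.

[8] T. Brock and T. Nagler, "Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization," arXiv:2610.13598, 2026.
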